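# THE OPTIMAL RATE OF FIXED-STEP FORWARD-BACKWARD ALGORITHMS WITHOUT COCOERCIVITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be monotone and $L$-Lipschitz on a real Hilbert space, let $B$ be maximal monotone, and fix any step $\lambda>0$. We determine how fast a zero of $A+B$ can be found by deterministic algorithms that only evaluate the map $(I+\lambda B)^{-1}(I-\lambda A)$. Put $\alpha=\pi/(2\operatorname{arccot}\lambda L)$. If $A$ is $\eta$-strongly monotone, with $\eta<L$ and $\lambda\eta\le 1/2$, the optimal number of evaluations has order $(\lambda\eta)^{-\alpha}\log(1/\varepsilon)$. If $A$ is merely monotone and a zero exists, the optimal residual after $N$ evaluations has order $N^{-1/\alpha}$. The constants depend only on $\lambda L$, and the lower bounds are for infinite-dimensional spaces. The upper bounds come from a mean value iteration with fractional weights. For strongly pseudomonotone Lipschitz variational inequalities, the same iteration converges linearly for every $\lambda<1/L$.

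**Keywords.** Forward-backward splitting; Linear convergence; Oracle complexity; Pseudomonotone operator; Variational inequality.

## 1. INTRODUCTION

Let $H$ be a real Hilbert space, let $A:H\to H$ be $L$-Lipschitz, and let $B$ be a maximal monotone operator on $H$. We study the problem of finding $x\in H$ with

$$0\in Ax+Bx, \tag{1.1}$$

and we write $S$ for its solution set. If $B$ is the normal cone $N_C$ of a nonempty closed convex set $C$, then (1.1) is the variational inequality $VI(A,C)$. For every $\lambda>0$, the solutions are the fixed points of the forward-backward map

$$T=(I+\lambda B)^{-1}(I-\lambda A). \tag{1.2}$$

For $B=N_C$ this is the projected gradient map $P_C(I-\lambda A)$.

If $A$ is $\eta$-strongly monotone and $\lambda<2\eta/L^2$, then $T$ is a contraction; see [1]. With $\kappa=L/\eta$, the best such step gives accuracy $\varepsilon$ in $O(\kappa^2\log(1/\varepsilon))$ iterations. Khanh and Vuong [2] extended this to strongly pseudomonotone variational inequalities. For those problems, Nwokoye, Okeke and Shehu [3] added inertia and relaxation:

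$$\begin{cases} y_n=x_n+\delta(x_n-x_{n-1}),\\ x_{n+1}=(1-\gamma)x_n+\gamma Ty_n.\end{cases} \tag{1.3}$$

They proved R-linear convergence for $0<\gamma<1/2$, $\lambda<2\eta/L^2$ and $0<\delta<\lambda(2\eta-\lambda L^2)$. Their bound is again of order $\kappa^2$ at best, and the same step restriction appears in [4].

The methods of Korpelevich [5], Tseng [6], and Malitsky and Tam [7] allow steps of order $1/L$ and reach the order $\kappa$. The step bound $1/(2L)$ of [7] is sharp [8]. These methods do not work with $T$ alone, since they use $A$ and the resolvent separately. When $B=0$, the map $T$ reveals $A$, and averaging schemes such as Lookahead are known to converge [9]. For general $B$, vanishing steps give ergodic convergence [10].

The attraction of (1.3) is that it only combines values of $T$. For problem (1.1), however, no choice of its parameters works uniformly in $\eta$.

**Example 1.1.** Fix $\lambda,L,\gamma>0$ and $\delta\ge0$. On $\mathbb R^2=\mathbb C$, take $Ax=iLx$ and $Bx=-i(L-s)x$ with $s>0$ small. Then $T$ is multiplication by

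$$t=1+\frac{\lambda s(\lambda L-i)}{1+\lambda^2L^2}+O(s^2),$$

so $\operatorname{Re}t>1$. The characteristic equation of (1.3) is

$$z^2-\big(1-\gamma+\gamma(1+\delta)t\big)z+\gamma\delta t=0.$$

If $\gamma\delta\ge1$, the product of its roots has modulus greater than $1$. If $\gamma\delta<1$, it has the root $1+\gamma(t-1)/(1-\gamma\delta)+O(s^2)$, which lies outside the unit disc. In both cases (1.3) has divergent trajectories. By continuity, this persists for the strongly monotone map $Ax=(\eta+i\sqrt{L^2-\eta^2})x$ with small $\eta>0$.

This raises the question of what can be achieved from $T$ by any means. A *$T$-algorithm* is a deterministic procedure that knows a starting point $x_0$ and the constants of the problem, and that accesses $A$ and $B$ only by evaluating $T$ at points of its choice. The step $\lambda$ is fixed. Deterministic inertial, relaxed, anchored and Anderson-accelerated versions of the forward-backward method are all $T$-algorithms. Put

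$$\sigma=\lambda L,\qquad \alpha=\alpha(\sigma)=\frac{\pi}{2\operatorname{arccot}\sigma}>1. \tag{1.4}$$

We prove the following. In (a)–(c), the lower bounds require $\dim H=\infty$ and range over all maximal monotone $B$.

(a) If $A$ is $\eta$-strongly monotone, a $T$-algorithm converges linearly for **every** $\lambda>0$. For $\eta<L$ and $\lambda\eta\le1/2$, the optimal number of evaluations has order $(\lambda\eta)^{-\alpha}\log(1/\varepsilon)$. The best fixed step $\lambda\le1/L$ gives the order $\kappa\log\kappa\,\log(1/\varepsilon)$ when $\kappa\ge3$.

(b) If $A$ is monotone and $S\ne\emptyset$, the optimal worst-case value of $\|z-Tz\|$ after $N$ evaluations has order $N^{-1/\alpha}\operatorname{dist}(x_0,S)$.

(c) If $A$ is $\eta I$ plus a skew-adjoint linear map plus a constant, with $0<\eta<L$ and $\lambda\eta<1$, we find the optimal R-linear factor exactly.

(d) If $B=N_C$ and $A$ is strongly pseudomonotone and Lipschitz on $C$, our iteration converges linearly for every $\lambda<1/L$.

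We know of no earlier $T$-algorithm that improves on the order $\kappa^2$ over the class in (a), or that converges on this class for arbitrary $\lambda$.

Our method is a mean value iteration in the sense of Mann [11], whose weights are those of a discrete fractional derivative [12]. Its analysis uses exponential weights and a truncation argument from multiplier theory [13, 14]. For linear problems, the link between optimal rates and conformal maps is classical; see [15, 16]. The adversary in our lower bound follows [17, 18], and the recursive regularization used for (b) follows [19]. The main new ingredient is Lemma 2.2. It shows that a nonlinear Lipschitz monotone operator requires no smaller fractional order than a rotation does.

## 2. PRELIMINARIES

**Definition 2.1.** Let $\eta>0$. A mapping $A:C\to H$ is called

(a) *$\eta$-strongly monotone* if $\langle Ax-Ay,x-y\rangle\ge\eta\|x-y\|^2$ for all $x,y\in C$, and *monotone* if this holds with $0$ in place of $\eta$;

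(b) *$\eta$-strongly pseudomonotone* if, for $x,y\in C$, the inequality $\langle Ay,x-y\rangle\ge0$ implies $\langle Ax,x-y\rangle\ge\eta\|x-y\|^2$.

**Remark 2.1.** The sum of a maximal monotone operator and a Lipschitz strongly monotone map defined on $H$ has exactly one zero [20]. If $A$ is Lipschitz and strongly pseudomonotone on $C$, then $VI(A,C)$ has exactly one solution [2].

**Lemma 2.1.** *Let $A$ be monotone and $L$-Lipschitz. Put $R=I-T$ and $J=I+\lambda A$. Then, for all $x,y\in H$,*

$$\langle Rx-Ry,Jx-Jy\rangle\ge\|Rx-Ry\|^2+\lambda\langle Ax-Ay,x-y\rangle. \tag{2.1}$$

*In particular, $R$ is $(1+\sigma)$-Lipschitz. If $A$ is $\eta$-strongly monotone and $x^*\in S$, then*

$$\lambda\eta\|x-x^*\|\le(1+\sigma)\|Rx\|. \tag{2.2}$$

*Proof.* We have $Rx-\lambda Ax\in\lambda B(x-Rx)$, and likewise for $y$. Expanding the monotonicity inequality for these two pairs gives (2.1). The other claims follow because $J$ is $(1+\sigma)$-Lipschitz. □

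For $0<\nu<1$, define $h_j$ by

$$1-(1-z)^\nu=\sum_{j\ge1}h_jz^j.$$

Then $h_1=\nu$ and $h_{j+1}=h_j(j-\nu)/(j+1)$. The $h_j$ are positive and sum to $1$. For $0<\theta<1$, put $d=(1-\theta)^\nu$, so that $\sum_jh_j\theta^j=1-d$.

Let $\ell^2_\theta$ be the Hilbert space of sequences $(a_k)_{k\in\mathbb Z}$ in $H$ with

$$[a,b]=\sum_{k\in\mathbb Z}\theta^{-k}\langle a_k,b_k\rangle,\qquad |a|^2=[a,a]<\infty.$$

By Parseval's identity, $[a,b]$ is the mean of $\langle\sum a_kz^k,\sum b_kz^k\rangle$ over the circle $|z|=\theta^{-1/2}$, computed in the complexification of $H$. A convolution operator acts on this circle as multiplication by its symbol. We use the operator

$$(\mathcal Da)_k=a_k-\sum_{j\ge1}h_j\theta^ja_{k-j},$$

whose symbol is $(1-\theta z)^\nu$.

**Lemma 2.2.** *Let $C$ be closed and convex, let $x^*\in C$, and let $W:C\to H$ be $\sigma$-Lipschitz with $\langle Wx^*,x-x^*\rangle\ge0$ for all $x\in C$. Assume that either*

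(i) *$W$ is monotone and $\sigma\tan(\pi\nu/2)\le1$, or*

(ii) *$\sigma\le\cos(\pi\nu/2)$.*

*Put $Vx=x-x^*+Wx$. Let $(x_k)_{k\le N}$ be a bounded sequence in $C$, and put $e_k=x_k-x^*$. Then*

$$\sum_{k\le N}\theta^{-k}\langle Vx_k,(\mathcal De)_k\rangle\ge0. \tag{2.3}$$

*Proof.* Write $Vx_k=Wx^*+e_k+u_k$, where $u_k=Wx_k-Wx^*$. The constant term contributes

$$\sum_{k\le N}\theta^{-k}\Big(1-\sum_{j=1}^{N-k}h_j\Big)\langle Wx^*,e_k\rangle\ge0$$

to (2.3). All these series converge absolutely.

To treat the other terms, extend the sequence recursively by $e_k=\sum_jh_j\theta^je_{k-j}$ for $k>N$. The new points $x_k=x^*+e_k$ belong to $C$, since $C$ is closed and convex. Let $e^{M}$ denote $e$ with the entries beyond $M$ replaced by zero. For $M>N$,

$$|e^M|\le|e^N|+\Big(\sum_jh_j\theta^{j/2}\Big)|e^M|.$$

The bracket is less than $1$, so $e\in\ell^2_\theta$. Hence also $u\in\ell^2_\theta$, with $u_k$ defined as before for all $k$. Since $(\mathcal De)_k=0$ for $k>N$, it remains to prove that $[e+u,\mathcal De]\ge0$.

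Split $\mathcal D=\mathcal D_s+\mathcal D_a$ into its self-adjoint and skew-adjoint parts. On the circle $|z|=\theta^{-1/2}$ we have $\operatorname{Re}(1-\theta z)>0$. Thus the symbol of $\mathcal D$ has argument at most $\pi\nu/2$ in absolute value. With $|a|_s^2=[a,\mathcal D_sa]$, Parseval's identity and the Cauchy–Schwarz inequality give

$$\big|[u,\mathcal D_ae]\big|\le\tan\frac{\pi\nu}2\,|u|_s|e|_s,\qquad \big|[u,\mathcal De]\big|\le\frac{|u|_s|e|_s}{\cos(\pi\nu/2)}. \tag{2.4}$$

On the other hand, $\sum h_j=1$ and $\sum h_j\theta^j=1-d$ give the identity

$$[a,\mathcal D_sb]=\frac12\sum_{j\ge1}\sum_{k\in\mathbb Z}h_j\theta^{j-k}\langle a_k-a_{k-j},b_k-b_{k-j}\rangle+\frac d2[a,b]. \tag{2.5}$$

All weights in (2.5) are positive. Therefore the Lipschitz condition yields $|u|_s\le\sigma|e|_s$. If $W$ is monotone, (2.5) also yields $[u,\mathcal D_se]\ge0$.

In case (i), it follows that

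$$[e+u,\mathcal De]=|e|_s^2+[u,\mathcal D_se]+[u,\mathcal D_ae]\ge\Big(1-\sigma\tan\frac{\pi\nu}2\Big)|e|_s^2\ge0.$$

In case (ii), the second bound in (2.4) gives $[e+u,\mathcal De]\ge\big(1-\sigma/\cos(\pi\nu/2)\big)|e|_s^2\ge0$. □

## 3. MAIN RESULTS

Given $\nu\in(0,1)$ and $\mu\in(0,1]$, put

$$\gamma=\frac{\nu}{16(1+\sigma)},\qquad d=\frac{\gamma\mu}2,\qquad \theta=1-d^{1/\nu},\qquad K=\frac1{1-\theta}. \tag{3.1}$$

For a map $F$ and a starting point $x_0$, consider the iteration

$$\begin{cases} y_n=x_0+d(x_n-x_0)+\displaystyle\sum_{j=1}^{n}h_j\theta^j(x_{n+1-j}-x_0),\\ x_{n+1}=y_n-\gamma Fx_n,\qquad n\ge0.\end{cases} \tag{3.2}$$

With $F=I-T$, each iteration evaluates $T$ once. We also use the averages

$$\bar x_n=\frac1{\lceil K\rceil}\sum_{k=n}^{n+\lceil K\rceil-1}x_k.$$

**Proposition 3.1.** *Let $C,x^*,W,V,\nu$ be as in Lemma 2.2, and put $E(x)=\langle Vx,x-x^*\rangle$. Let $F:C\to H$ satisfy, for every $x\in C$,*

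$$x-Fx\in C,\qquad E(x)\ge\|x-x^*\|^2,\qquad \langle Fx,Vx\rangle\ge\tfrac12\|Fx\|^2+\mu E(x). \tag{3.3}$$

*If $x_0\in C$, then the iterates (3.2) stay in $C$, and*

$$\|x_n-x^*\|^2\le2K\theta^nE(x_0),\qquad \|\bar x_n-x^*\|^2\le2\theta^nE(x_0). \tag{3.4}$$

*Proof.* Put $x_k=x_0$ for $k<0$. Then (3.2) reads

$$x_k=dx_{k-1}+\sum_{j\ge1}h_j\theta^jx_{k-j}-\gamma Fx_{k-1},\qquad k\ge1. \tag{3.5}$$

Since $\theta\ge1/2$, we have $\gamma\le h_1\theta$. Hence $x_k$ is a convex combination of earlier iterates and $x_{k-1}-Fx_{k-1}$, so it lies in $C$.

Fix $N\ge1$ and put $e_k=x_k-x^*$. For $1\le k\le N$, define

$$v_k=x_k-x_{k-1},\qquad f_k=Fx_{k-1},\qquad a_k=e_{k-1}.$$

Set these three sequences equal to zero for all other $k$.

We first bound $v$. By (3.5), $(\mathcal Qv)_k=-\gamma f_k$ for $1\le k\le N$, where $\mathcal Q$ is the causal convolution with symbol

$$Q(z)=d+\frac{(1-\theta z)^\nu-(1-\theta)^\nu}{1-z}=d+\nu\theta\int_0^1\big(1-\theta(1-t+tz)\big)^{\nu-1}dt.$$

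Let $|z|=\theta^{-1/2}$. The number $w=1-\theta(1-t+tz)$ satisfies $|w-1|<1$, so $\operatorname{Re}(1/w)>1/2$. The concavity of $\log\cos$ gives $\operatorname{Re}(\xi^{1-\nu})\ge(\operatorname{Re}\xi)^{1-\nu}$ whenever $\operatorname{Re}\xi>0$. Thus $\operatorname{Re}Q(z)\ge\nu\theta/2\ge\nu/4$, and

$$\frac\nu4|v|^2\le[v,\mathcal Qv]=-\gamma[v,f].$$

By the choice of $\gamma$,

$$(1+\sigma)|v|\le\tfrac14|f|. \tag{3.6}$$

Next, $(\mathcal De)_k=de_0$ for $k\le0$, and $(\mathcal De)_k=da_k-\gamma f_k$ for $1\le k\le N$. Lemma 2.2 gives

$$0\le dKE(x_0)+\sum_{k=1}^N\theta^{-k}\langle Vx_k,da_k-\gamma f_k\rangle. \tag{3.7}$$

Put $\mathcal E=\sum_{k=1}^N\theta^{-k}E(x_{k-1})$, so that $|a|^2\le\mathcal E$. From (3.3) and $\gamma\mu=2d$,

$$\sum_{k=1}^N\theta^{-k}\langle Vx_{k-1},da_k-\gamma f_k\rangle\le-d\mathcal E-\frac\gamma2|f|^2. \tag{3.8}$$

Since $V$ is $(1+\sigma)$-Lipschitz, (3.6) yields

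$$\begin{aligned}\sum_{k=1}^N\theta^{-k}\langle Vx_k-Vx_{k-1},da_k-\gamma f_k\rangle&\le\frac14|f|\big(d|a|+\gamma|f|\big)\\&\le\frac\gamma2|f|^2+\frac{d^2}{16\gamma}|a|^2\le\frac\gamma2|f|^2+\frac d2\mathcal E.\end{aligned} \tag{3.9}$$

Combining (3.7)–(3.9) gives $\mathcal E\le2KE(x_0)$. As $N$ is arbitrary,

$$\sum_{n\ge0}\theta^{-n}\|x_n-x^*\|^2\le2KE(x_0).$$

This proves the first bound in (3.4). The second follows from the convexity of $\|\cdot\|^2$. □

**Theorem 3.1.** *Let $A$ be $\eta$-strongly monotone and $L$-Lipschitz, let $B$ be maximal monotone, and let $\lambda>0$ be arbitrary. Run (3.2) with $F=I-T$, $\nu=1/\alpha$ and $\mu=\lambda\eta/(1+\lambda\eta)$. Then $\{x_n\}$ converges R-linearly to the solution $x^*$ of (1.1), and*

$$\|\bar x_n-x^*\|^2\le2(1+\sigma)e^{-n/K}\|x_0-x^*\|^2,\qquad K=\Big(\frac{32\alpha(1+\sigma)(1+\lambda\eta)}{\lambda\eta}\Big)^{\alpha}.$$

*Proof.* Take $C=H$ and $Wx=\lambda(Ax-Ax^*)$. By (1.4), $\sigma\tan(\pi\nu/2)=1$, so case (i) of Lemma 2.2 applies. We have

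$$E(x)=\|x-x^*\|^2+\langle Wx,x-x^*\rangle,\qquad \langle Wx,x-x^*\rangle\ge\lambda\eta\|x-x^*\|^2.$$

Hence $\langle Wx,x-x^*\rangle\ge\mu E(x)$, and (2.1) with $y=x^*$ gives (3.3). Now apply Proposition 3.1, using $E(x_0)\le(1+\sigma)\|x_0-x^*\|^2$ and $\theta\le e^{-1/K}$. □

**Theorem 3.2.** *Let $A$ be monotone and $L$-Lipschitz, let $B$ be maximal monotone, let $S\ne\emptyset$, and let $\lambda>0$ be arbitrary. For each $\varepsilon\in(0,1)$ there is a $T$-algorithm, depending only on $\sigma$ and $\varepsilon$, that uses at most $c(\sigma)\varepsilon^{-\alpha}$ evaluations and returns $z$ with*

$$\|z-Tz\|\le\varepsilon\operatorname{dist}(x_0,S).$$

*Proof.* We use $R$ and $J$ from Lemma 2.1. First consider a map $F=R+\tau(\cdot-a)$, with $a\in H$ and $0<\tau\le1/2$. The equation $Fx=0$ is equivalent to

$$0\in\tau(x-a)+\lambda Ax+\lambda B\big((1+\tau)x-\tau a\big).$$

By Remark 2.1 it has a unique solution $p$. Put $E(x)=\langle Jx-Jp,x-p\rangle\ge\|x-p\|^2$. Then (2.1) gives

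$$\langle Fx,Jx-Jp\rangle\ge\|Rx-Rp\|^2+\tau E(x)\ge\tfrac12\|Fx\|^2+(\tau-\tau^2)E(x).$$

So Proposition 3.1 applies with $x^*=p$, $W=\lambda(A-Ap)$, $\nu=1/\alpha$ and $\mu=\tau/2$. Consequently, $c_1(\sigma)\tau^{-\alpha}$ evaluations of $T$ suffice to divide the distance to $p$ by $4(2+\sigma)$.

Let $m=\lceil\log_2(4(1+\sigma)/\varepsilon)\rceil$. Put $z_0=x_0$ and $F_0=R$. For $s=1,\dots,m$, define

$$F_s=F_{s-1}+2^{s-m-2}(\cdot-z_{s-1}).$$

Each $F_s$ has the form just considered, with $2^{s-m-2}\le\tau<1/2$. Let $p_s$ be its zero. Starting from $z_{s-1}$, compute $z_s$ with

$$\|z_s-p_s\|\le\frac{\|z_{s-1}-p_s\|}{4(2+\sigma)}.$$

The total cost is at most $c_1(\sigma)2^{(m+2)\alpha}\le c(\sigma)\varepsilon^{-\alpha}$.

Let $p_0\in S$ be arbitrary, and put $r_s=\|z_s-p_s\|$. By (2.1) and the monotonicity of $J$,

$$\langle F_{s-1}p_s-F_{s-1}p_{s-1},Jp_s-Jp_{s-1}\rangle\ge0.$$

Since $F_{s-1}p_{s-1}=0=F_sp_s$, this says that $\langle z_{s-1}-p_s,Jp_s-Jp_{s-1}\rangle\ge0$. Therefore

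$$\|p_s-p_{s-1}\|^2\le\langle p_s-p_{s-1},Jp_s-Jp_{s-1}\rangle\le\langle z_{s-1}-p_{s-1},Jp_s-Jp_{s-1}\rangle,$$

and so $\|p_s-p_{s-1}\|\le(1+\sigma)r_{s-1}$. It follows that $\|z_{s-1}-p_s\|\le(2+\sigma)r_{s-1}$, and hence $r_s\le4^{-s}r_0$. Summing these estimates gives

$$\|p_m-z_{s-1}\|\le3(1+\sigma)4^{1-s}r_0\qquad(1\le s\le m).$$

The equation $F_mp_m=0$ now yields

$$\|Rp_m\|\le\sum_{s=1}^m2^{s-m-2}\|p_m-z_{s-1}\|\le3(1+\sigma)2^{-m}r_0.$$

As $R$ is $(1+\sigma)$-Lipschitz, $\|Rz_m\|\le4(1+\sigma)2^{-m}r_0\le\varepsilon r_0$. Take the infimum over $p_0\in S$. □

We turn to lower bounds. For $0<\eta<L$ and $\lambda\eta<1$, put

$$p=1-\lambda\eta,\qquad q=\lambda\sqrt{L^2-\eta^2},\qquad \beta=\frac2\pi\arctan\frac pq,\qquad \rho=\frac{1-(\lambda\eta)^{1/\beta}}{1+(\lambda\eta)^{1/\beta}}. \tag{3.10}$$

On the unit disc, define

$$X(\zeta)=\Big(\frac{1-\zeta}{1+\zeta}\Big)^\beta,\qquad g(\zeta)=\frac{1-X(\zeta)}p=\sum_{j\ge1}g_j\zeta^j.$$

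The coefficients $g_j$ are real, and $g(\rho)=1$.

We say that $A$ is of *skew type* if $\lambda Ax=\lambda\eta x+\Lambda x+b$, where $b\in H$ and $\Lambda$ is linear and skew-adjoint with $\|\Lambda\|\le q$. Such an $A$ is $\eta$-strongly monotone and $L$-Lipschitz.

**Theorem 3.3.** *Let $\dim H=\infty$, $0<\eta<L$ and $\lambda\eta<1$. For every $T$-algorithm that makes at most $N$ evaluations, there are a map $A$ of skew type and a maximal monotone $B$ such that the output $z$ and the solution $x^*$ of (1.1) satisfy*

$$\|z-x^*\|\ge\rho^N\|x_0-x^*\|>0.$$

*Proof.* After a translation, we may assume that $x_0=0$.

*Step 1: a model problem.* Let $G$ be the real Hilbert space of square-integrable functions on the unit circle with real Fourier coefficients. It has the orthonormal basis $\phi_k=\zeta^{-k}$, $k\in\mathbb Z$. Let $G_m$ be the closed span of $\{\phi_k:k\le m\}$. Multiplication by a symbol that takes conjugate values at $e^{i\omega}$ and $e^{-i\omega}$ preserves the reality of the coefficients.

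For $\zeta=e^{i\omega}$ with $0<|\omega|<\pi$, put $a(\zeta)=p-iq\operatorname{sgn}\omega$. Then

$$\arg X=-\frac{\pi\beta}2\operatorname{sgn}\omega,\qquad \arg a=-\frac{\pi(1-\beta)}2\operatorname{sgn}\omega.$$

Hence $aX$ is purely imaginary, and $\operatorname{Re}(ag)=1$.

Let $A_0$ and $B_0$ be multiplication by $(1-a)/\lambda$ and $(ag-1)/\lambda$, the latter on its maximal domain. Then $A_0$ is of skew type. The operator $B_0$ is skew-adjoint, and hence maximal monotone. Moreover, $(I+\lambda B_0)^{-1}(I-\lambda A_0)$ is multiplication by $t=1/g$.

The only zero of $g$ in the disc is a simple zero at $0$, and $|g|$ is bounded away from zero near the circle. Thus $\zeta t(\zeta)$ is bounded and holomorphic in the disc, and $tG_m\subset G_{m+1}$. Put

$$\xi=\sum_{k\ge0}\rho^k\phi_k=\frac{\zeta}{\zeta-\rho}.$$

Since $t(\rho)=1$, the function $(1-t)\xi$ is bounded and holomorphic in the disc. It therefore lies in $G_0$.

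The operators $A_1=A_0(\cdot-\xi)$ and $B_1=B_0(\cdot-\xi)$ have the solution $\xi$. Their forward-backward map is $T_1f=tf+(1-t)\xi$, and

$$T_1G_m\subset G_{m+1}\qquad(m\ge-1). \tag{3.11}$$

*Step 2: the adversary.* For a linear isometry $U:G\to H$, put

$$A=UA_1U^*+\eta(I-UU^*),\qquad B=UB_1U^*.$$

Then $A$ is of skew type, $B$ is maximal monotone, and $x^*=U\xi$. The forward-backward map is

$$Ty=py+U(T_1-pI)U^*y. \tag{3.12}$$

We construct $U$ while the algorithm runs, assuming that it makes exactly $N$ queries. First define $U$ on $G_{-1}$ so that its range has infinite codimension. When the $n$-th query $y_n$ arrives, $U$ has been defined on $G_{n-2}$. Choose $U\phi_{n-1}$ to be a unit vector orthogonal to $UG_{n-2}$ and to $y_1,\dots,y_n$.

All later vectors $U\phi_k$ will also be orthogonal to $y_n$. So $U^*y_n$ lies in $G_{n-2}$ and is already determined. By (3.11) and (3.12), the answer $Ty_n$ depends only on the restriction of $U$ to $G_{n-1}$. It is therefore consistent with all later choices.

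Once the output $z$ is known, choose the vectors $U\phi_k$, $k\ge N$, to be orthonormal and orthogonal to $UG_{N-1}$, to all queries, and to $z$. Then

$$\|z-U\xi\|^2\ge\sum_{k\ge N}\rho^{2k}=\rho^{2N}\|U\xi\|^2.\qquad\square$$

Let $N_\lambda(\varepsilon)$ be the least number of evaluations with which a $T$-algorithm can guarantee $\|z-x^*\|\le\varepsilon\|x_0-x^*\|$ for all problems in Theorem 3.1.

**Corollary 3.1.** *Let $\dim H=\infty$ and $0<\varepsilon\le1/2$.*

(i) *If $0<\eta<L$ and $\lambda\eta\le1/2$, then*

$$\tfrac16(\lambda\eta)^{-\alpha}\log(1/\varepsilon)\le N_\lambda(\varepsilon)\le c(\sigma)(\lambda\eta)^{-\alpha}\log(1/\varepsilon),$$

*where $c(\sigma)$ is bounded on bounded sets of $\sigma$.*

(ii) *If $\kappa\ge3$, then $\min_{\lambda\le1/L}N_\lambda(\varepsilon)$ lies between two absolute positive multiples of $\kappa\log\kappa\,\log(1/\varepsilon)$.*

(iii) *For every $T$-algorithm with $N\ge1$ evaluations, some problem in Theorem 3.2 with $x_0\notin S$ gives*

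$$\|z-Tz\|\ge c'(\sigma)N^{-1/\alpha}\operatorname{dist}(x_0,S),$$

*where $c'(\sigma)>0$.*

*Proof.* (i) The upper bound follows from Theorem 3.1. For the lower bound, note that $\operatorname{arccot}x\ge(1+x^2)^{-1/2}$ for $x\ge0$. Hence the function $\alpha(\cdot)$ satisfies $0<\alpha'\le\pi/2$. Since $q/p\ge\sigma(1-\kappa^{-2})\ge\sigma-\lambda\eta$,

$$1/\beta=\alpha(q/p)\ge\alpha(\sigma)-\tfrac\pi2\lambda\eta.$$

Using $x\log(1/x)\le1/e$, we obtain

$$(\lambda\eta)^{1/\beta}\le e^{\pi/(2e)}(\lambda\eta)^\alpha\le2(\lambda\eta)^\alpha.$$

Also $(\lambda\eta)^{1/\beta}\le1/2$, and $\log\frac{1+x}{1-x}\le3x$ on $[0,1/2]$. Therefore

$$\log(1/\rho)\le6(\lambda\eta)^\alpha, \tag{3.13}$$

and Theorem 3.3 gives the claim.

(ii) For $\sigma\le1$ we have $1+\sigma/2\le\alpha\le1+\pi\sigma/2$. Consequently,

$$(\lambda\eta)^{-\alpha}=(\kappa/\sigma)^\alpha\ge(\kappa/\sigma)\,e^{(\sigma/2)\log\kappa}\ge\kappa\log\kappa.$$

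For $\sigma=1/\log\kappa$, the same quantity is at most $e^\pi\kappa\log\kappa$. Now apply (i).

(iii) Apply Theorem 3.3 with $\lambda\eta=\frac12\min\{1,\sigma\}N^{-1/\alpha}$. By (3.13), $\rho^N\ge e^{-3}$. The claim follows from (2.2). □

For maps of skew type, the factor $\rho$ in Theorem 3.3 is exactly optimal, even though $B$ may be nonlinear.

**Theorem 3.4.** *Let $0<\eta<L$ and $\lambda\eta<1$. Let $A$ be of skew type, let $B$ be maximal monotone, and let $x^*$ solve (1.1). Put $w_k=x_0$ for $k<0$, and*

$$y_n=\sum_{j\ge1}g_j\rho^jw_{n-j},\qquad w_n=Ty_n\qquad(n\ge0).$$

*Then for every $r\in(\rho,1)$ there is a constant $c=c(r,\lambda,\eta,L)$ such that $\|w_n-x^*\|\le c\,r^n\|x_0-x^*\|$ for all $n\ge0$.*

*Proof.* Fix $N\ge0$. Put $e_k=w_k-x^*$ for $k\le N$, and $e_k=0$ for $k>N$. We work in $\ell^2_{r^2}$. Let $\mathcal M$ be the causal convolution with symbol

$$M(z)=I-g(\rho z)(pI-\Lambda)=X(\rho z)I+\frac{1-X(\rho z)}p\Lambda.$$

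Since $g(\rho)=1$, for $0\le k\le N$ we have

$$(\mathcal Me)_k=e_k-(pI-\Lambda)(y_k-x^*).$$

The monotonicity of $B$ gives $\langle e_k,(\mathcal Me)_k\rangle\le0$ for these $k$. For $k<0$, this inner product equals $\lambda\eta\|x_0-x^*\|^2$. Hence

$$[e,\mathcal Me]\le\frac{\lambda\eta r^2}{1-r^2}\|x_0-x^*\|^2.$$

For a vector $v$ in the complexification of $H$, the number $\langle\Lambda v,v\rangle$ is purely imaginary, with modulus at most $q\|v\|^2$. Therefore

$$\operatorname{Re}\langle M(z)v,v\rangle\ge\Big(\operatorname{Re}X(\rho z)-\frac qp\big|\operatorname{Im}X(\rho z)\big|\Big)\|v\|^2.$$

On the circle $|z|=1/r$ we have $|\rho z|<1$, so $|\arg X(\rho z)|<\pi\beta/2$. Since $\tan(\pi\beta/2)=p/q$, the bracket has a positive minimum $c_r$ on this circle. Thus

$$c_rr^{-2N}\|e_N\|^2\le c_r|e|^2\le[e,\mathcal Me],$$

which proves the claim. □

Finally, we return to the problem class of [3].

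**Theorem 3.5.** *Let $A:C\to H$ be $\eta$-strongly pseudomonotone and $L$-Lipschitz on a nonempty closed convex set $C$, and let $0<\lambda<1/L$. Run (3.2) from $x_0\in C$ with*

$$F=I-P_C(I-\lambda A),\qquad \nu=\frac2\pi\arccos\sigma,\qquad \mu=\frac{\lambda\eta}{1+\lambda\eta}.$$

*Then the iterates stay in $C$, and the solution $x^*$ of $VI(A,C)$ satisfies*

$$\|x_n-x^*\|^2\le2Ke^{-n/K}\big(\|x_0-x^*\|^2+\lambda\langle Ax_0,x_0-x^*\rangle\big),$$

*with $K$ given by (3.1). If $\kappa\ge e^2$ and $\lambda=1/(L\log\kappa)$, then $K=O(\kappa\log\kappa)$.*

*Proof.* Take $W=\lambda A$. Since $x^*$ solves $VI(A,C)$, case (ii) of Lemma 2.2 applies. For $x\in C$, strong pseudomonotonicity gives $\lambda\langle Ax,x-x^*\rangle\ge\lambda\eta\|x-x^*\|^2$. Hence $E(x)\ge\|x-x^*\|^2$ and $\lambda\langle Ax,x-x^*\rangle\ge\mu E(x)$.

The characterization of $P_C$ gives $\langle Fx-\lambda Ax,x-Fx-x^*\rangle\ge0$, that is,

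$$\langle Fx,Vx\rangle\ge\|Fx\|^2+\lambda\langle Ax,x-x^*\rangle.$$

So (3.3) holds, and Proposition 3.1 proves the estimate.

For $\sigma\le1/2$ we have $1/\nu\le1+2\sigma$. Thus $K\le(c\kappa/\sigma)^{1+2\sigma}$ with an absolute constant $c$. Taking $\sigma=1/\log\kappa$ gives the last claim. □

**Remark 3.1.** Let $\kappa\ge2$. In the step range $\lambda<2\eta/L^2$ of [2, 3, 4], we have $(\lambda\eta)^{-\alpha}>\kappa^2/2$. By Corollary 3.1, no use of inertia or relaxation in this range can improve the order $\kappa^2$ for problem (1.1). The step $\lambda=1/L$ also gives the order $\kappa^2$, because $\alpha(1)=2$. The improvement to $\kappa\log\kappa$ comes from the intermediate step $1/(L\log\kappa)$.

**Remark 3.2.** The lower bounds concern deterministic algorithms with one fixed step. Their hard instances use an operator $B$ that is not a normal cone, so we claim no optimality for Theorem 3.5 or for the subclass $B=N_C$. Iteration (3.2), as written, stores all its iterates. When $A$ and the resolvent are available separately, the methods of [6, 7] reach the order $\kappa$. Corollary 3.1 gives, up to constants, the cost of having access only to their composition.
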